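# An Elementary Proof of the Structural Bound for Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Compressed Sensing matrix of size $m\times n$ should nearly preserve the length of every $k$-sparse vector. The structural bound of Sarvotham and Baraniuk limits how well this can be done: the Restricted Isometry ratio is at least the ratio of the extreme zeros of $D^{n-k}[x^{n-m}(x-1)^m]$. We give a short, self-contained proof of this bound and of its equality conditions, for real and complex matrices. The key step is an elementary fact about symmetric polynomials that are affine in each variable and nonnegative on a translated orthant. No interlacing, perturbation of zeros, or theory of hyperbolic polynomials is needed. The proof also bounds the two sides of the Restricted Isometry inequality separately.

## I. Introduction

### A. Compressed Sensing and Restricted Isometry

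In Compressed Sensing (CS), a sparse vector of length $n$ is recovered from its image under an $m\times n$ matrix $\Phi$ with $m<n$. Many recovery guarantees assume the Restricted Isometry Property (RIP) of Candès and Tao [2], which requires $\Phi$ to stretch all sparse vectors by nearly the same factor. How uniform can this stretching be?

The main theorem of Sarvotham and Baraniuk [1, Theorem 4], called the *structural bound*, gives a limit for every sparsity level $k<m$ and characterizes the matrices that attain it. That theorem is our subject. The packing and covering bounds of [1] are separate results for $k=2$, and we do not treat them.

### B. Notations and Definitions

Throughout, $0<k<m<n$, and $\Phi$ is a nonzero $m\times n$ matrix over $\mathbb R$ or $\mathbb C$ with singular values $S_1\ge\dots\ge S_m\ge0$. We put
$$\sigma^2=\frac1m\sum_{i=1}^m S_i^2 .$$

The index $p$ runs over the $k$-element subsets of $\{1,\dots,n\}$. The columns indexed by $p$ form a submatrix $\Phi_p$ with singular values $s_{p,1}\ge\dots\ge s_{p,k}$. Define
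$$\rho_{\max}=\max_p s_{p,1}^2,\qquad \rho_{\min}=\min_p s_{p,k}^2,\qquad R(\Phi,k)=\frac{\rho_{\max}}{\rho_{\min}} .$$
The *RIP ratio* $R(\Phi,k)$ is infinite when $\rho_{\min}=0$.

For an $n\times n$ matrix $H$, we write $H[p]$ for the principal submatrix indexed by $p$. For the Gram matrix $G=\Phi^*\Phi$, the eigenvalues of $G[p]$ are $s_{p,1}^2,\dots,s_{p,k}^2$.

For $t,z\in\mathbb R^m$, the relation $t\ge z$ is meant coordinatewise. We write $e_j(t)$ for the $j$th elementary symmetric polynomial, with $e_0=1$, and $D$ for $d/dx$.

### C. Contributions

The argument in [1] has two stages. The first uses a theorem of Thompson [3] to bound the RIP ratio in terms of $S_1,\dots,S_m$. The second, which is the hard one, is to show that this bound is smallest exactly when the $S_i$ coincide. For this, [1] differentiates the zeros of a polynomial with respect to the $S_i^2$ and finds that equal singular values give a critical point. Uniqueness of the critical point is then asserted without proof [1, Theorem 12], so the argument for a global minimum is incomplete.

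General theorems can close this gap for the inequality, in two ways. Borcea and Brändén [4] proved a result which implies that differentiation preserves majorization of real zeros. Their proof uses the solution of the Lax conjecture. The other route, the shortest we know of from the literature, follows Blekherman, Dey, Shu and Sun [5]. If all $k\times k$ principal submatrices of a symmetric matrix are positive semidefinite, then its spectrum lies in the hyperbolicity cone of $e_k$. That cone is convex by Gårding's theorem [6], so eigenvalues can be averaged within it (see also [7]).

Both routes leave the difficulty inside the quoted theorem, and both need a further strictness argument for the equality conditions. For tight frames, where the second stage does not arise, deterministic RIP bounds were also studied by Kaporin [8].

Our contributions are as follows.

1. We replace the second stage by Theorem 3. Its proof uses one identity in two variables and the fact that a polynomial which is nonnegative near $+\infty$ cannot have a negative leading coefficient. Its conclusion is strict, so it also yields the equality conditions.
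2. We bound $\rho_{\max}$ and $\rho_{\min}$ separately, each with its equality conditions (Theorem 2).
3. We correct the equality conditions of [1] in the degenerate case $k=1$ (Remark 1).

Several ideas are borrowed. Summing over submatrices and reading off signs, as in Case 2 of Section III-C, comes from [1]. The use of positive semidefinite principal submatrices together with averaging of eigenvalues appears in [5]. Moving two coordinates toward each other while fixing their sum is a classical device for inequalities between means [9], and it is also used in [4]. Positivity on translated orthants is a theme of the work of Fang and Ma [10]. Our proof invokes no theorem from these works.

### D. Organization of the Paper

Section II states the results. Section III proves them and recovers the Welch bound. Section IV concludes.

## II. Main Results

### A. Structural Bound for the RIP Ratio

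Equality will be described by three conditions:

- **(a)** $S_1=S_2=\dots=S_m$.
- **(b)** $s_{p,1}$ does not depend on $p$.
- **(c)** $s_{p,k}$ does not depend on $p$.

**Theorem 1 (Structural Bound [1]).** *Let $f_k(x)=D^{n-k}\left[x^{n-m}(x-1)^m\right]$.*

1. *The $k$ zeros of $f_k$ are real and belong to $(0,1]$.*
2. *If these zeros are $r_1^2\ge\dots\ge r_k^2$, then*
$$R(\Phi,k)\ge \frac{r_1^2}{r_k^2}. \tag{1}$$
3. *For $k\ge2$, equality holds in (1) if and only if (a), (b) and (c) hold. For $k=1$, it holds if and only if (b) and (c) hold.*

**Remark 1.** In [1], condition (a) is also listed as necessary for $k=1$, but it is not. The matrix
$$\Phi=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix}$$
has $R(\Phi,1)=1$ and so attains (1), although $S_1=\sqrt2$ and $S_2=1$. Apart from this correction, Theorem 1 is the full statement of [1, Theorem 4]. We do not need the hypothesis $S_m>0$ made there.

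### B. One-Sided Structural Bounds

The second and third statements of Theorem 1 come from a more precise result.

**Theorem 2 (One-Sided Bounds).** *We have*
$$\rho_{\max}\ge\sigma^2r_1^2\qquad\text{and}\qquad\rho_{\min}\le\sigma^2r_k^2. \tag{2}$$
*For $k\ge2$, the first bound is attained if and only if (a) and (b) hold, and the second if and only if (a) and (c) hold. For $k=1$, the same is true with (a) omitted.*

In words, once $\Phi$ is scaled so that $\sigma=1$, the interval $[\rho_{\min},\rho_{\max}]$ contains every zero of $f_k$.

## III. Structural Bound for the RIP Ratio

We first locate the zeros of $f_k$. We then prove the fact about orthants and apply it to a sum of principal minors.

### A. The Zeros of $f_k(x)$

Let $q(x)=x^{n-m}(x-1)^m$. By Rolle's theorem, counting multiplicities, differentiation preserves the property of having all zeros in $[0,1]$. Hence $f_k=D^{n-k}q$ has this property. Moreover,
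$$f_k(0)=(-1)^k(n-k)!\binom mk\ne0 .$$
This proves the first statement of Theorem 1.

### B. Symmetric Polynomials that are Nonnegative on an Orthant

**Theorem 3.** *Let $2\le k\le m$, and let $F(t)=\sum_{j=0}^k c_je_j(t)$ for $t\in\mathbb R^m$, with real coefficients and $c_k=1$. Suppose that some $z\in\mathbb R^m$ satisfies*
$$z\neq0,\qquad \sum_i z_i=0,\qquad F(t)\ge0\ \text{ for all } t\ge z. \tag{3}$$
*Then $F(0)>0$.*

**Proof:** Among the vectors satisfying (3), choose $z$ with the fewest nonzero entries. Since $F$ is symmetric, we may assume that $z_1>0>z_2$.

**Step 1: $z$ has only two nonzero entries.** Put $z'=(z_1+z_2,\,0,\,z_3,\dots,z_m)$, and let $t\ge z'$. With $t_3,\dots,t_m$ held fixed, we can write
$$F(a,b,t_3,\dots,t_m)=\alpha+\beta(a+b)+\gamma ab .$$
By (3), this is nonnegative when $a=b$ is large, so $\gamma\ge0$. Now
$$F(t)=F(t_1+t_2-z_2,\;z_2,\;t_3,\dots,t_m)+\gamma\,(t_1-z_2)(t_2-z_2). \tag{4}$$
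The first term is nonnegative because its argument is $\ge z$. The second is nonnegative because $t_1\ge z_1+z_2>z_2$ and $t_2\ge0>z_2$.

Thus $F(t)\ge0$ for all $t\ge z'$. The vector $z'$ has sum zero and fewer nonzero entries than $z$, so minimality forces $z'=0$. That is, $z=(\delta,-\delta,0,\dots,0)$ for some $\delta>0$.

**Step 2: $c_0\ge\delta^k$.** The inequality $F(z)\ge0$ reads $c_0\ge\delta^2c_2$. For $2\le j<k$, evaluate $F$ at
$$(u,\,-\delta,\,\underbrace{u,\dots,u}_{j-1},\,0,\dots,0).$$
The result is a polynomial in $u$ of degree at most $j$, and by (3) it is nonnegative for $u\ge\delta$. Its coefficient of $u^j$, which is $c_j-\delta c_{j+1}$, is therefore nonnegative. Chaining these inequalities gives
$$F(0)=c_0\ge\delta^2c_2\ge\dots\ge\delta^kc_k=\delta^k>0. \qquad\square$$

### C. From Orthants to Submatrices

**Proof of Theorem 2:** Scale $\Phi$ so that $\sigma=1$, and write $G=\sum_{i=1}^mS_i^2v_iv_i^*$ with $v_1,\dots,v_m$ orthonormal.

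Fix a real $x$ outside the open interval $(\rho_{\min},\rho_{\max})$. Let $\varepsilon=1$ if $x\ge\rho_{\max}$, and $\varepsilon=-1$ otherwise. Then $\varepsilon(xI-G)[p]$ is positive semidefinite for every $p$. For $t\in\mathbb R^m$, define
$$H(t)=\varepsilon xI+\sum_{i=1}^m(t_i-\varepsilon)\,v_iv_i^*,\qquad F(t)=\sum_p\det H(t)[p].$$

Put $z_i=\varepsilon(1-S_i^2)$, so that $\sum_i z_i=0$ and $H(z)=\varepsilon(xI-G)$. If $t\ge z$, then $H(t)-H(z)$ is positive semidefinite, and hence so is every $H(t)[p]$. Therefore
$$F(t)\ge0\quad\text{for all }t\ge z. \tag{5}$$

As the sum of the $k\times k$ principal minors of $H(t)$, the number $F(t)$ is the coefficient of $u^{n-k}$ in
$$\begin{aligned}\det\big(uI+H(t)\big)&=(u+\varepsilon x)^{n-m}\prod_{i=1}^m\big(u+\varepsilon(x-1)+t_i\big)\\&=\sum_{j=0}^m e_j(t)\,(u+\varepsilon x)^{n-m}\big(u+\varepsilon(x-1)\big)^{m-j}.\end{aligned}$$
The factor multiplying $e_j(t)$ is monic of degree $n-j$ in $u$. Hence $F=\sum_{j=0}^kc_je_j$ with $c_k=1$. The term with $j=0$ is $\varepsilon^nq(x+\varepsilon u)$, so Taylor's formula gives
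$$F(0)=\frac{\varepsilon^kf_k(x)}{(n-k)!}. \tag{6}$$

**Case 1: $k\ge2$ and (a) fails.** Here $z\ne0$. By (5), (6) and Theorem 3, we have $f_k(x)\neq0$. Thus every zero of $f_k$ lies in $(\rho_{\min},\rho_{\max})$, and both inequalities in (2) are strict.

**Case 2: (a) holds or $k=1$.** Here $z=0$ or $F=c_0+e_1$. In either event $F(0)=F(z)$, which says that
$$\frac{\varepsilon^kf_k(x)}{(n-k)!}=\sum_p\prod_{i=1}^k\left|x-s_{p,i}^2\right|. \tag{7}$$
The sum is positive when $x\notin[\rho_{\min},\rho_{\max}]$. Every zero of $f_k$ therefore lies in this closed interval, which proves (2).

It follows that $\rho_{\max}=r_1^2$ if and only if $f_k(\rho_{\max})=0$. By (7), this happens if and only if $s_{p,1}^2=\rho_{\max}$ for every $p$, which is (b). Likewise, $\rho_{\min}=r_k^2$ if and only if $s_{p,k}^2=\rho_{\min}$ for every $p$, which is (c). $\square$

**Proof of Theorem 1:** The first statement was proved in Section III-A. For the others, write
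$$R(\Phi,k)=\frac{r_1^2}{r_k^2}\cdot\frac{\rho_{\max}}{\sigma^2r_1^2}\cdot\frac{\sigma^2r_k^2}{\rho_{\min}} .$$
By (2), each of the last two factors lies in $[1,\infty]$, which gives (1). Equality holds exactly when both factors equal $1$, and Theorem 2 turns this into the stated conditions. $\square$

### D. Relation to the Welch Bound

For $k=2$ we have
$$\frac{f_2(x)}{(n-2)!}=\binom n2x^2-m(n-1)x+\binom m2,$$
whose zeros are $\frac mn(1\pm w)$ with $w=\sqrt{\frac{n-m}{m(n-1)}}$. Suppose that $\Phi$ has unit columns, and let $\mu$ be the largest absolute inner product of two distinct columns. Then $\sigma^2=n/m$ and $\rho_{\max}=1+\mu$. The first inequality in (2) becomes the Welch bound $\mu\ge w$ [11].

For general $k$, the extension of the Welch bound in [1, Theorem 23] is $\rho_{\min}\le S_1^2r_k^2$. The second inequality in (2) sharpens it by replacing the largest squared singular value with the mean $\sigma^2$.

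## IV. Conclusions

We have proved the structural bound and its equality conditions using only Rolle's theorem, basic linear algebra and Theorem 3. For $k\ge2$ and $\sigma=1$, the proof amounts to a dichotomy.

1. If the singular values of $\Phi$ are equal, then $f_k$ is a multiple of the sum of the characteristic polynomials of the matrices $G[p]$. The bound and conditions (b) and (c) follow from the signs of the summands.
2. If they are not equal, then Theorem 3 places every zero of $f_k$ strictly between $\rho_{\min}$ and $\rho_{\max}$.
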